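# A Short Proof of the Regret Bound for Data-Driven Multiproduct Inventory Control with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Duenyas (2016) introduced the algorithm DDM for multi-product inventory systems with a shared warehouse and censored demand. Their main theorem bounds its average regret by $O(1/\sqrt T)$. We give a short, self-contained proof for the same algorithm, step sizes and assumptions. The proof counts the periods in which DDM misses its target inventory level. The probability of a miss is at most a constant times the expected excess stock that demand removes in one period, and these expectations telescope. All other periods are covered by the usual gradient descent calculation. No queueing theory, stopping time or concentration inequality is needed. We also give brief proofs of two extensions.

*Key words:* inventory, multi-product, censored demand, regret analysis, stochastic gradient descent

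## 1. Introduction

Gradient methods for inventory control must cope with the fact that stock cannot be lowered at will. Huh and Rusmevichientong (2009) handled this for one product. Shi, Chen and Duenyas (2016), henceforth SCD, treated several products that share a warehouse.

**Model overview and research issue.** A firm stocks $n$ products in a warehouse of capacity $M$ and learns about demand only through sales. The algorithm DDM moves a target level $\hat{\mathbf y}_t$ by stochastic gradient descent and implements a feasible level $\mathbf y_t$ near it. Leftover stock causes three difficulties. It can hold one product above its target. That product can crowd others below their targets. Censoring can then hide the gradient, so DDM suspends learning. The question is how simply these three effects can be controlled.

**Main results and contributions.** We reprove Theorem 2 of SCD with an explicit constant. All three effects occur only in periods with $\mathbf y_t\ne\hat{\mathbf y}_t$, which we call *misses*. We show that the expected number of misses is $O(\sqrt T)$, so each can be charged the worst possible one-period regret. The count treats one product at a time and consists of the three displays (9)–(11).

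The original proof instead bounds the distance $\|\mathbf y_t-\hat{\mathbf y}_t\|_1$. This takes six lemmas (Lemmas 3–8 of SCD), with a case analysis of two quadratic programs, a comparison with a $GI/G/1$ queue, and the busy-period bound of Loulou (1978). A separate estimate of the time between updates deals with suspended learning. The count replaces all of these steps, and we use no result of SCD.

**Relevant literature.** Three lines of work are closest to this paper.

*Distance to the target.* Our recursion (9) is essentially the single-product recursion of Huh and Rusmevichientong (2009), who analyze it through a queue. Ichikawa et al. (2026) relate carry-over to online optimization with switching costs. The most economical multi-product analysis we know is that of Pineci and Xu (2026). They prove geometrically that the distance to the target obeys a scalar queue recursion, and then show that the queue clears within short windows with high probability. Their setting is more general, but their algorithm updates in every period using a gradient at the implemented level. Applying their analysis to DDM would require a further argument for suspended learning. Our proof needs neither that argument, nor the geometric step, nor the clearing windows.

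*Waiting for feasibility.* Hihat et al. (2023) and Guo et al. (2026) analyze other algorithms whose updates are organized in cycles. Lyu et al. (2024) separate the periods in which the target is attainable from those spent waiting for it, and they make the latter rare by using minibatches, so that the target seldom changes. Our split of the periods is of the same kind. What we add is inequality (10) and its use in (11), which show that misses are rare even when the target may change in every period.

*Online convex optimization.* Lemma 1 is the argument of Zinkevich (2003), with a skipped update treated as a zero gradient. Summing a one-step drift inequality, as we do for Lemma 2, is also a standard device.

**General notation.** Vector inequalities, positive parts and the maximum $\vee$ are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and $P_\Gamma$ for Euclidean projection onto a closed convex set $\Gamma$. We use the standard fact that $\|P_\Gamma(\mathbf z)-\mathbf a\|\le\|\mathbf z-\mathbf a\|$ for every $\mathbf z$ and every $\mathbf a\in\Gamma$.

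## 2. Multi-Product Stochastic Inventory Systems

**Random demand and regularity assumptions.** The hypotheses are those of SCD.

**ASSUMPTION 1.** *The demand vectors $\mathbf D_t=(D_t^1,\dots,D_t^n)$ satisfy the following.*

*(a) They are i.i.d. over time.*

*(b) Different products have independent demands.*

*(c) Each $D_t^i$ is a continuous random variable on $[0,M]$. Its distribution function $F_i$ is differentiable on $[0,M]$, with $F_i'>0$ there.*

*(d) There is $l>0$ with $\mathbb E[D_t^i]\ge l$ for all $i$.*

By (c), $F_i(0)=0$ and $F_i'(0)$ is finite, so $F_i(u)/u$ is bounded near zero. This ratio is also at most $1/u$. Hence

$$
L\triangleq\max_i\,\sup_{u>0}\frac{F_i(u)}{u}<\infty. \tag{1}
$$

**System dynamics and objectives.** Let $\Gamma\triangleq\{\mathbf y\in\mathbb R^n_+:\sum_i y^i\le M\}$. In period $t$ the firm raises its stock from $\mathbf x_t\in\Gamma$ to a level $\mathbf y_t\in\Gamma$ with $\mathbf y_t\ge\mathbf x_t$. It observes the sales $\min(y_t^i,D_t^i)$ and carries over $\mathbf x_{t+1}=(\mathbf y_t-\mathbf D_t)^+$.

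The unit purchasing, holding and lost-sales costs are nonnegative vectors $\mathbf c$, $\mathbf h$ and $\mathbf p$, with $\mathbf p\ge\mathbf c$. Final stock is salvaged at cost. The expected total cost of a policy is then $\sum_{t=1}^T\mathbb E[\Pi(\mathbf y_t)]$, up to a term that does not depend on the policy, where

$$
\begin{aligned}
\Pi(\mathbf a)&\triangleq\mathbb E\big[\mathbf c\cdot\mathbf a+(\mathbf h-\mathbf c)\cdot(\mathbf a-\mathbf D_t)^++\mathbf p\cdot(\mathbf D_t-\mathbf a)^+\big]\\
&=\mathbb E\big[\mathbf c\cdot\mathbf D_t+\mathbf h\cdot(\mathbf a-\mathbf D_t)^++(\mathbf p-\mathbf c)\cdot(\mathbf D_t-\mathbf a)^+\big].
\end{aligned}\tag{2}
$$

Put $g\triangleq\max_i\max\{h^i,p^i-c^i\}$, which is positive unless $\Pi$ is constant. The second line of (2) shows that $\Pi$ is convex and that $|\Pi(\mathbf a)-\Pi(\mathbf b)|\le g\|\mathbf a-\mathbf b\|_1$.

**Clairvoyant benchmark.** Let $\mathbf y^*$ minimize $\Pi$ over $\Gamma$. Even a policy that knows the demand distribution has $\Pi(\mathbf y_t)\ge\Pi(\mathbf y^*)$. Write $r(\mathbf a)\triangleq\Pi(\mathbf a)-\Pi(\mathbf y^*)$. Points of $\Gamma$ are nonnegative and have $1$-norm at most $M$, so

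$$
0\le r(\mathbf a)\le 2gM\quad\text{and}\quad\|\mathbf a-\mathbf y^*\|^2\le2M^2\qquad\text{for all }\mathbf a\in\Gamma. \tag{3}
$$

## 3. The Nonparametric Data-Driven Inventory Control Policy

We restate the algorithm of SCD. Fix $\gamma>0$ and let $\eta_t\triangleq\gamma M/(g\sqrt{nt})$.

**Step 0. (Initialization.)** Take any $\mathbf x_1,\hat{\mathbf y}_1\in\Gamma$, independent of $\mathbf D_1,\mathbf D_2,\dots$, and obtain $\mathbf y_1$ from Step 2. (SCD begin with a period $0$ that is not counted in the regret. An arbitrary start covers every outcome of that period.)

**Step 1. (Updating the target.)** Let $A_t\triangleq\mathbb 1\{\mathbf y_t\ge\hat{\mathbf y}_t\}$. At the end of period $t$, set

$$
\hat{\mathbf y}_{t+1}=P_\Gamma(\hat{\mathbf y}_t-\eta_tA_t\mathbf G_t),\qquad
G_t^i\triangleq\begin{cases}h^i,&D_t^i<\hat y_t^i,\\-(p^i-c^i),&D_t^i\ge\hat y_t^i.\end{cases}\tag{4}
$$

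If $A_t=1$, the sales determine $\mathbf G_t$. If $A_t=0$, the target does not move.

**Step 2. (Ordering.)** At the start of period $t$, let $J\triangleq\{i:x_t^i>\hat y_t^i\}$. Set $y_t^i=x_t^i$ for $i\in J$, and choose the other levels to solve

$$
\min\sum_{i\notin J}(\hat y_t^i-y_t^i)^2\quad\text{s.t.}\quad\sum_{i\notin J}y_t^i\le M-\sum_{j\in J}x_t^j,\qquad y_t^i\ge x_t^i\ \ (i\notin J). \tag{5}
$$

### 3.1. Properties of DDM

Let $\mathcal F_t$ be generated by the initial values and $\mathbf D_1,\dots,\mathbf D_{t-1}$. Then $\mathbf x_t$, $\hat{\mathbf y}_t$, $\mathbf y_t$ and $A_t$ are $\mathcal F_t$-measurable, and $\mathbf D_t$ is independent of $\mathcal F_t$. We need three simple properties.

**(P1)** *If $\mathbf x_t\le\hat{\mathbf y}_t$, then $\mathbf y_t=\hat{\mathbf y}_t$.* In this case the target is feasible in (5) and has objective value zero.

**(P2)** *We always have $\mathbf y_t\le\mathbf x_t\vee\hat{\mathbf y}_t$.* This is immediate for $i\in J$. If $i\notin J$ and $y_t^i>\hat y_t^i$, then lowering $y_t^i$ to $\hat y_t^i$ would give a better feasible solution of (5).

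**(P3)** *The target moves slowly:* $\|\hat{\mathbf y}_{t+1}-\hat{\mathbf y}_t\|\le\delta_t\triangleq\sqrt n\,g\,\eta_t=\gamma M/\sqrt t$. This follows from (4), the projection inequality and $\|\mathbf G_t\|\le\sqrt n\,g$.

## 4. Performance Analysis of the Algorithm

The regret of DDM over $T$ periods is

$$
\mathcal R_T\triangleq\mathbb E\Big[\sum_{t=1}^T\Pi(\mathbf y_t)\Big]-T\,\Pi(\mathbf y^*)=\sum_{t=1}^T\mathbb E[r(\mathbf y_t)].
$$

**THEOREM 1 (Theorem 2 of SCD).** *Suppose Assumption 1 holds. Then DDM satisfies $\mathcal R_T/T\le K/\sqrt T$ for every $T\ge1$, where*

$$
K=(\gamma+\gamma^{-1})\sqrt n\,gM+2gM\,(1+2LM+4\gamma nLM).
$$

The proof rests on two lemmas. The first concerns the periods in which the target is updated, and the second counts the misses.

**LEMMA 1.** *For every $T\ge1$,*

$$
\Delta_1(T)\triangleq\sum_{t=1}^T\mathbb E[A_t\,r(\hat{\mathbf y}_t)]\le(\gamma+\gamma^{-1})\sqrt n\,gM\sqrt T.
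$$

**LEMMA 2.** *For every $T\ge1$,*

$$
\Delta_2(T)\triangleq\sum_{t=1}^T\mathbb P(\mathbf y_t\ne\hat{\mathbf y}_t)\le1+2LM+2nL\sum_{t=1}^T\delta_t.
$$

*Proof of Theorem 1.* If $\mathbf y_t=\hat{\mathbf y}_t$, then $A_t=1$ and $r(\mathbf y_t)=A_tr(\hat{\mathbf y}_t)$. Otherwise $r(\mathbf y_t)\le2gM$ by (3). Since $r\ge0$,

$$
\mathcal R_T\le\Delta_1(T)+2gM\,\Delta_2(T). \tag{6}
$$

Now apply the lemmas, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $1\le\sqrt T$. **Q.E.D.**

### 4.1. Bound on $\Delta_1$ - Gradient Descent (Proof of Lemma 1)

The vector $\mathbf G_t$ is a subgradient at $\hat{\mathbf y}_t$ of the convex integrand in (2). Therefore

$$
\mathbb E[\mathbf G_t\cdot(\hat{\mathbf y}_t-\mathbf y^*)\mid\mathcal F_t]\ge r(\hat{\mathbf y}_t). \tag{7}
$$

Let $V_t\triangleq\mathbb E\|\hat{\mathbf y}_t-\mathbf y^*\|^2$. Since $A_t$ is $\mathcal F_t$-measurable, the projection inequality and (7) give

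$$
V_{t+1}\le\mathbb E\|\hat{\mathbf y}_t-\mathbf y^*-\eta_tA_t\mathbf G_t\|^2\le V_t-2\eta_t\,\mathbb E[A_tr(\hat{\mathbf y}_t)]+ng^2\eta_t^2. \tag{8}
$$

Divide by $2\eta_t$ and sum by parts. Because $0\le V_t\le2M^2$ and $1/\eta_t$ increases,

$$
\Delta_1(T)\le\sum_{t=1}^T\Big(\frac{V_t-V_{t+1}}{2\eta_t}+\frac{ng^2\eta_t}2\Big)\le\frac{M^2}{\eta_T}+\frac{ng^2}2\sum_{t=1}^T\eta_t\le(\gamma^{-1}+\gamma)\sqrt n\,gM\sqrt T.
$$

**Q.E.D.**

### 4.2. Bound on $\Delta_2$ - Counting the Misses (Proof of Lemma 2)

Fix a product $i$. Let $e_t^i\triangleq(x_t^i-\hat y_t^i)^+$ be its excess stock, and put $u_t\triangleq e_t^i+\delta_t$. By (P2), $y_t^i\le\hat y_t^i+e_t^i$. By (P3), $\hat y_{t+1}^i\ge\hat y_t^i-\delta_t$. Hence

$$
e_{t+1}^i=(y_t^i-D_t^i-\hat y_{t+1}^i)^+\le(u_t-D_t^i)^+=u_t-\min(u_t,D_t^i), \tag{9}
$$

where the first equality holds because $\hat y_{t+1}^i\ge0$.

Next take any number $u\ge0$ and set $v=F_i(u)/L$. Then $Lv\le1$, and $v\le u$ by (1). Using (1) again,

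$$
\mathbb E[\min(u,D_t^i)]=\int_0^u(1-F_i(s))\,ds\ge\int_0^v(1-Ls)\,ds\ge\frac v2=\frac{F_i(u)}{2L}. \tag{10}
$$

By (9), $e_{t+1}^i>0$ forces $D_t^i<u_t$. Since $u_t$ is independent of $D_t^i$, we may apply (10) conditionally on $u_t$ and then use (9):

$$
\mathbb P(e_{t+1}^i>0)\le\mathbb E[F_i(u_t)]\le2L\,\mathbb E[\min(u_t,D_t^i)]\le2L\big(\mathbb E[e_t^i]-\mathbb E[e_{t+1}^i]+\delta_t\big). \tag{11}
$$

By (P1), a miss in period $t+1$ requires $e_{t+1}^i>0$ for some $i$. Sum (11) over all $i$ and over $t=1,\dots,T-1$. The excess terms telescope to at most $\sum_i\mathbb E[e_1^i]\le M$. Adding $1$ for a possible miss in the first period proves the lemma. **Q.E.D.**

The proof of Theorem 1 is now complete.

## 5. Extensions

Neither result below is needed for Theorem 1.

**General demand distributions.** Misses need not be rare when demand has an atom at zero. The regret bound nevertheless survives, even without (1). The idea is to weight each period by its smallest demand, the quantity that depletes the queues of SCD and of Pineci and Xu (2026).

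**PROPOSITION 1.** *Let the $\mathbf D_t$ be i.i.d. with any distribution on $[0,M]^n$ such that $\mu\triangleq\mathbb E[\min_iD_t^i]>0$. Then DDM satisfies*

$$
\mathcal R_T\le\frac{gM^2}{\mu}\Big((\gamma+\gamma^{-1})\sqrt{n(T+1)}+2n\big(1+2\gamma\sqrt T\big)\Big).
$$

*Proof.* Lemma 1 and (9) remain valid, since their proofs do not use parts (b)–(d) of Assumption 1. Put $m_t\triangleq\min_iD_t^i$ and $e_t\triangleq\max_ie_t^i$. By (9), $e_{t+1}\le(e_t+\delta_t-m_t)^+$, so

$$
w_t\triangleq e_t+\delta_t-e_{t+1}\ge\min(e_t+\delta_t,\,m_t).
$$

By (P2), the total excess of $\mathbf y_t$ over $\hat{\mathbf y}_t$ is at most $ne_t$. If some product is below its target, optimality in (5) forces a full warehouse, so $\sum_iy_t^i\ge\sum_i\hat y_t^i$. The total shortfall is therefore at most the total excess. Together with (P3), this gives $\|\mathbf y_t-\hat{\mathbf y}_{t+1}\|_1\le2n(e_t+\delta_t)$. We claim that

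$$
m_t\,r(\mathbf y_t)\le M A_{t+1}\,r(\hat{\mathbf y}_{t+1})+2ngM\,w_t. \tag{12}
$$

If $m_t<e_t+\delta_t$, then $m_t\le w_t$, and (12) follows from (3). Otherwise $e_{t+1}=0$, so $A_{t+1}=1$ by (P1), and $w_t=e_t+\delta_t$. Then $r(\mathbf y_t)\le r(\hat{\mathbf y}_{t+1})+2ngw_t$, and (12) follows from $m_t\le M$.

Independence gives $\mathbb E[m_tr(\mathbf y_t)]=\mu\,\mathbb E[r(\mathbf y_t)]$, and telescoping gives $\sum_{t\le T}w_t\le M+2\gamma M\sqrt T$. Sum (12), take expectations and apply Lemma 1 with horizon $T+1$. **Q.E.D.**

Under Assumption 1, the inequality $m_t/M\ge\prod_i(D_t^i/M)$ gives $\mu\ge M(l/M)^n$. Thus the constant in Theorem 1 can also be chosen to depend on the demand distribution only through $l$.

**A logarithmic regret bound.** SCD state without proof that a positive lower bound on the densities, with steps of order $1/t$, improves the average regret to $O(\log T/T)$. Lemma 2 yields this too.

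**PROPOSITION 2.** *Suppose Assumption 1 holds and $(h^i+p^i-c^i)F_i'\ge\kappa>0$ on $[0,M]$ for every $i$. Then DDM with $\eta_t=1/(\kappa t)$ has $\mathcal R_T=O(\log T)$.*

*Proof.* Lemma 2 holds with $\delta_t=\sqrt n\,g\eta_t$ for any deterministic step sizes, so $\Delta_2(T)=O(\log T)$. The function $\Pi$ is separable, with second derivatives $(h^i+p^i-c^i)F_i'$, so it is $\kappa$-strongly convex on $\Gamma$. Since $\mathbb E[\mathbf G_t\mid\mathcal F_t]=\nabla\Pi(\hat{\mathbf y}_t)$, we may add $\frac\kappa2\|\hat{\mathbf y}_t-\mathbf y^*\|^2$ to the right side of (7).

A period with $A_t=0$ is a miss, so (3) gives $\mathbb E[A_t\|\hat{\mathbf y}_t-\mathbf y^*\|^2]\ge V_t-2M^2\,\mathbb P(\mathbf y_t\ne\hat{\mathbf y}_t)$. The calculation in (8) now yields

$$
\mathbb E[A_tr(\hat{\mathbf y}_t)]\le\frac\kappa2\big((t-1)V_t-tV_{t+1}\big)+\kappa M^2\,\mathbb P(\mathbf y_t\ne\hat{\mathbf y}_t)+\frac{ng^2}{2\kappa t}.
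$$

Summing gives $\Delta_1(T)\le\kappa M^2\Delta_2(T)+\frac{ng^2}{2\kappa}(1+\log T)$, and (6) finishes the proof. **Q.E.D.**
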